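# Uncomputable capacity regions of multiport optical multiple-access channels, with and without entanglement assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple-access channels in which single-mode senders with photon budgets are mixed by beam splitters, thermal noise is added, and one receiver keeps several output modes. We prove that, for some fixed numbers of senders and output modes, no algorithm computes the capacity region to a prescribed accuracy from rational channel parameters. This holds with pairwise sender–receiver entanglement, without assistance, and for unassisted codes made of Gaussian states. Consequently, the entanglement-assisted region of passive linear optics is superadditive, and no computable number of channel uses can replace the regularization in its capacity formula. The proof rests on an asymptotically sharp bound, valid for non-Gaussian inputs, on how much one sender can help the receiver to read another sender's weak signal. The fixed numbers are large, and the channel with a single output mode is not covered.

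## I. Introduction

The basic point-to-point channels of optics have simple capacities. For a thermal-loss channel, coherent states attain the classical capacity [1], and two-mode squeezed vacuum attains the entanglement-assisted (EA) capacity [2]. Classical Gaussian multiple-access channels (MACs) are just as simple. For single-antenna senders and any number of receiving antennas, the capacity region is given by explicit log-determinants [3]. One might therefore expect a formula for the optical MAC.

The known coding theorems do not provide one. Winter's theorem [4] gives the unassisted region of a quantum MAC after regularization over the number of channel uses. Hsieh, Devetak and Winter [5] found a regularized EA formula for two senders and asked whether the regularization is necessary. Shi, Hsieh, Guha, Zhang and Zhuang [6] proved the formula for any number of senders, applied it to a beam-splitter array followed by thermal loss, and left superadditivity open. Shi and Zhuang [7] then showed that the *total* EA rate of a phase-insensitive Gaussian MAC is additive and attained by Gaussian states, also with many modes. They proposed an entropy conjecture as a route to additivity of the whole region. Without assistance, squeezing is known to help [8], and two different Gaussian channels can be superadditive [9].

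Several other capacities are now known to be uncomputable, including those of channels with memory [10] and the quantum capacity [11]. Nonlocal games have been embedded in classical MACs whose *senders* share entanglement [12]. The work closest to ours is that of Wydaeghe [13], who constructs classical Gaussian interference and relay networks with noncomputable capacities. As we do below, he represents projections by subspaces of a block of channel uses and invokes MIP\*=RE [14]. His networks rely on separate receivers that suffer from undecoded interference. This mechanism is absent in a MAC, where one receiver decodes everything.

In this work, we show that the capacity region of the optical MAC with a multiport receiver is uncomputable, with or without entanglement assistance. A network of fixed size suffices, so only finitely many transmissivities and photon numbers vary. The cause is a quantum effect: a sender can spend its photons on reducing the noise seen by another sender, and it does so most efficiently when that sender's signal fills a subspace. We bound this effect sharply for all inputs and all block lengths, and use the bound to test matrix equations.

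## II. Results

We first state the main theorem. We then describe its two ingredients, an undecidable matrix problem of fixed size and an optical channel that tests it. Logarithms are natural, and $g(x)=(x+1)\ln(x+1)-x\ln x$.

### A. Uncomputability theorem for optical MACs

#### 1. Optical multiple-access channels

An *optical MAC* $\mathcal N$ has $s$ single-mode senders and $r$ output modes, called ports. It is specified by transmissivities $\eta_{ij}\ge0$, a noise level $N_{\rm B}>0$ and photon budgets $N_{{\rm S},j}$. The $r\times s$ matrix $H=(\sqrt{\eta_{ij}})$ satisfies $\|H\|<1$. The channel acts on normally ordered characteristic functions by

$$\chi_{\rm out}(z)=\chi_{\rm in}(H^{\mathsf T}z)\,e^{-N_{\rm B}|z|^2}.\tag{1}$$

This is a beam-splitter array, with vacuum in its unused inputs, followed by thermal loss on each retained port. The channel of Ref. [6] is the case $r=1$. Sender $j$ may use $N_{{\rm S},j}$ photons on average over messages and channel uses. We call $\mathcal N$ *rational* if all these parameters are rational.

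Write $R[J]=\sum_{j\in J}R_j$. The regularized EA region $\mathcal C_{\rm E}(\mathcal N)$ [5,6] is the closure of the set of $R\ge0$ such that

$$nR[J]\le I\big(A'[J];B^nA'[J^c]\big)\quad\text{for all }J,\tag{2}$$

for some $n$ and some product input $\bigotimes_j\phi_{A_j^nA_j'}$ within the budgets. It is convex, and it is compact because $R_j\le2g(N_{{\rm S},j})$. It contains every rate vector achievable with pairwise sender–receiver entanglement. To see this, let $A'_j$ consist of the $j$th message and the receiver's share, and apply Fano's inequality.

Let $\mathcal C_{\rm G}(\mathcal N)$ be the region achievable without assistance by codes whose codewords are pure Gaussian states. For weights $\mu\ge0$, let $C_{\rm G}(\mathcal N,\mu)$ and $C_{\rm E}(\mathcal N,\mu)$ be the maxima of $\mu\cdot R$ over the two regions.

#### 2. Main theorem

**Theorem 1 (Uncomputability).** *There are integers $s$ and $r$ for which no algorithm performs the following task. Given a rational optical MAC $\mathcal N$ with $s$ senders and $r$ ports, rational weights $\mu\ge0$ and a rational $\delta>0$, output a rational number in the interval*

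$$\big[\,C_{\rm G}(\mathcal N,\mu)-\delta,\ C_{\rm E}(\mathcal N,\mu)+\delta\,\big].$$

The theorem covers every region between $\mathcal C_{\rm G}$ and $\mathcal C_{\rm E}$. These include the unassisted region and the regions with limited or unlimited pairwise entanglement. None of them can be approximated in Hausdorff distance by an algorithm. Unequal weights are essential, since the total EA rate reduces to an optimization over Gaussian states of one channel use [7].

Let $C_{\rm E}^{(n)}(\mathcal N,\mu)$ be the supremum of $\mu\cdot R$ when $n$ is fixed in (2). Here we allow arbitrary non-Gaussian states, as well as time sharing that meets the budgets only on average. The following consequence is proved in Appendix D.

**Corollary 2 (Superadditivity).** *For every computable function $n(\mathcal N)$ there are a rational optical MAC with the same $s$ and $r$, and weights $\mu$, such that*

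$$C_{\rm E}^{(n(\mathcal N))}(\mathcal N,\mu)<C_{\rm G}(\mathcal N,\mu)\le C_{\rm E}(\mathcal N,\mu).$$

Taking $n=1$ answers the superadditivity question of Ref. [6] within passive linear optics. It also shows that the additivity sought in Ref. [7] cannot hold for multimode receivers.

### B. Linear equations between projections

We write ${\rm Tr}$ for the trace, ${\rm tr}$ for the normalized trace, and $\|M\|_1={\rm tr}|M|$.

A *projection system* consists of a nonnegative rational $m\times k$ matrix $\alpha$, together with rational numbers $p_j^*$ for $j$ in a subset $\mathcal T$ of the columns. We require that the first row is constant, $\alpha_{1j}=1/T$ with $T\ge1$, and that every column contains an entry equal to $1$.

An *$\epsilon$-solution* is a tuple of real orthogonal projections $P_1,\dots,P_k$, of any common finite size, with

$$\Big\|\sum_j\alpha_{\ell j}P_j-I\Big\|_1\le\epsilon\quad(1\le\ell\le m),\qquad|{\rm tr}P_j-p_j^*|\le\epsilon\quad(j\in\mathcal T).\tag{3}$$

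A *split solution* is a $0$-solution on $\mathbb R^n\oplus\mathbb R^n$ in which the range of each $P_j$ lies in one of the two summands. The summands will be the two quadratures of $n$ channel uses.

**Theorem 3 (Systems of fixed size).** *There are integers $k,m$ and an algorithm that maps each Turing machine to an $m\times k$ projection system with the following properties. If the machine halts, the system has a split solution. If it does not halt, the system has no $\epsilon$-solution for some $\epsilon>0$.*

Appendix C derives this from MIP\*=RE. Related constructions of fixed size appear in Refs. [13,15].

### C. An optical test for projection systems

#### 1. Channel design

Fix a projection system. A *setting* consists of rationals $v,\nu,t_0,\dots,t_m\in(0,1]$ with $\nu\le4v$, and a large integer $L$. Call $p\in\{0,1/L,\dots,1\}^k$ *admissible* if

$$\sum_j\alpha_{\ell j}(p_j-1/L)\le1\ \text{ for all }\ell,\qquad|p_j-p_j^*|\le1/L\ \text{ for }j\in\mathcal T.$$

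For each admissible $p$ we define a channel $\mathcal N_p$ with $k$ *probe ports*, $m$ *test ports* and the following $2k+m$ senders.

| Sender | Budget | Nonzero transmissivities |
|---|---|---|
| signal $j$ | $Lp_j$ | $\nu t_0/L$ to probe $j$, and $t_\ell\alpha_{\ell j}/L$ to test $\ell$ |
| mask $\ell$ | $L^2$ | $1/L$ to test $\ell$ |
| helper $j$ | $p_jv/\nu$ | $\tau=1-2\xi$ to probe $j$ |

Here $\xi=O(1/L)$ is the sum of all transmissivities of the signals and masks, and we require $\xi<1/2$. Then $\|H\|^2\le1-\xi$. The noise level is $N_{\rm B}=\nu+\xi$.

The design works as follows. Over a block, signal $j$ has a rescaled covariance matrix $V_j$ with ${\rm tr}V_j\approx p_j$. Test $\ell$ carries its full rate only if $\sum_j\alpha_{\ell j}V_j\approx I$. The masks allow the rate vector to constrain each test separately.

The helpers send no messages. Helper $j$ squeezes the noise in the directions occupied by signal $j$, using the effect found by Yen and Shapiro [8]. We will see that probe $j$ then carries a rate of at most a constant times $t_0(p_j\,{\rm tr}V_j^2)^{1/2}$. For $0\le V_j\le I$ of given trace, this is largest exactly when $V_j$ is a projection.

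#### 2. Target rates

Put $a=\tau\nu/(4v)+\xi+N_{\rm B}$ and $b=\tau v/\nu+\xi+N_{\rm B}$. Define

$$\begin{aligned}c_0&=2T\Big[g\big(\sqrt{(a+\nu t_0)b}-\tfrac12\big)-g\big(\sqrt{ab}-\tfrac12\big)\Big],\\ c_\ell&=g(N_{\rm B}+t_\ell)-g(N_{\rm B})\qquad(1\le\ell\le m),\\ c_{\rm M}&=g(N_{\rm B}+L)-g(N_{\rm B}).\end{aligned}\tag{4}$$

Let $J_\ell$ consist of all signals and the masks $\ell+1,\dots,m$. We say that a region *passes* if it contains a vector $R$ with

$$R[J_\ell]\ge\Gamma_\ell:=c_\ell+(m-\ell)c_{\rm M}\qquad(0\le\ell\le m).\tag{5}$$

**Theorem 4 (Optical test).** *Fix a projection system.*

*(i) If it has a split solution, then in every setting $\mathcal C_{\rm G}(\mathcal N_p)$ passes for some admissible $p$.*

*(ii) If it has no $\epsilon$-solution for some $\epsilon>0$, then there is a setting in which $\mathcal C_{\rm E}(\mathcal N_p)$ passes for no admissible $p$.*

The proof is in Appendices A and B.

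### D. Proof of Theorem 1

Take $s=2k+m$ and $r=k+m$, with $k,m$ from Theorem 3, and suppose that the algorithm exists. Given a Turing machine, form its projection system.

A *certificate* for $\mathcal N_p$ consists of rationals $w_0,\dots,w_m\ge0$ and $\delta>0$ with the following property. For the weights defined by $\mu\cdot R=\sum_\ell w_\ell R[J_\ell]$, the output $y$ of the algorithm satisfies $y+\delta<\sum_\ell w_\ell\Gamma_\ell$. The $\Gamma_\ell$ are computable, so certificates can be enumerated. We search for a setting in which each of the finitely many admissible $p$ has a certificate.

Suppose the machine halts. By Theorem 4(i), every setting has a $p$ with $C_{\rm G}(\mathcal N_p,\mu)\ge\sum_\ell w_\ell\Gamma_\ell$ for all $w$. That $p$ has no certificate, so the search never ends.

Suppose the machine does not halt, and take the setting of Theorem 4(ii). For each admissible $p$, the compact convex set $\mathcal C_{\rm E}(\mathcal N_p)$ does not meet the polyhedron (5). Separation gives a rational $w\ge0$ with $C_{\rm E}(\mathcal N_p,\mu)<\sum_\ell w_\ell\Gamma_\ell$. Together with a small $\delta$, this is a certificate, so the search ends.

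The nonhalting machines would thus be recursively enumerable, which is false. ∎

## III. Discussion

Beam splitters and thermal noise already suffice to make a multiple-access capacity region uncomputable. Entanglement assistance removes the regularization for one sender and for the total rate, but not for the trade-off between senders. A proof that Gaussian inputs are optimal would not remove the obstacle, since the good codes in our construction are already Gaussian. By teleportation and superdense coding, the EA quantum capacity region is uncomputable as well.

The result has limits. We have not optimized $s$ and $r$. The hard channels involve widely separated photon numbers, nearly lossless helpers and very small rate gaps, so useful approximations in practical regimes remain possible. We exclude one algorithm for all rational parameters, and we do not exhibit a single channel whose capacity is a noncomputable number. Our argument also leaves open the case of two senders, and the one-port channel of Ref. [6].

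## Appendix A: Three lemmas

Quadratures have vacuum variance $1/2$. Thus a random displacement with covariance $\nu I$ adds $\nu$ photons per mode. For random vectors, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and let $\mathcal W$ be the quadratic Wasserstein distance between their laws. Put

$$c_*=\max_{x\ge0}\frac{2x}{\cosh x}.$$

We use the fact that the entropy of finitely many modes is continuous on states of bounded mean photon number [16].

The first lemma adapts the entangling-rate estimate of Refs. [17], where the same constant appears.

**Lemma 5.** *Let $\psi$ be a finite-energy pure state of $n$ modes $G$ and finitely many modes $G'$, with at most $N$ photons in $G$ on average. Let $\rho[Y]$ be the average state after displacing $G$ by a square-integrable random vector $Y\in\mathbb R^{2n}$. Then*

$$|S(\rho[Y_1])-S(\rho[Y_0])|\le c_*\Big(\sqrt{2N+n}+\max_i\|Y_i\|\Big)\,\mathcal W(Y_0,Y_1).$$

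*Proof.* Fix a coupling and put $\Delta=Y_1-Y_0$. By continuity of the entropy, we may assume that the probability space is finite, with probabilities $\pi_\omega$. Write displacements as $e^{iy\cdot\hat R}$, where $\hat R$ is a vector of quadratures, and set

$$\Psi_t=\sum_\omega\sqrt{\pi_\omega}\,|\omega\rangle\otimes e^{it\Delta(\omega)\cdot\hat R}e^{iY_0(\omega)\cdot\hat R}\psi.$$

This vector purifies $\rho[Y_0+t\Delta]$. It evolves under $\sum_i\Delta_i\otimes\hat R_i$, where $\Delta_i$ is a diagonal matrix.

Let $\lambda_a$ be the eigenvalues of the first marginal. In the Schmidt bases, put $h_{ab}={\rm Im}\sum_i(\Delta_i)_{ab}(\hat R_i)_{ab}$, which is antisymmetric. The derivative of the first marginal has diagonal entries $-2\sum_b\sqrt{\lambda_a\lambda_b}\,h_{ab}$. Hence, for every $\delta>0$, the derivative of $-\sum_a(\lambda_a+\delta)\ln(\lambda_a+\delta)$ has modulus at most

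$$\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,\Big|\ln\frac{\lambda_a}{\lambda_b}\Big|\,|h_{ab}|\le c_*\sum_{a,b}\frac{\lambda_a+\lambda_b}{2}|h_{ab}|\le c_*\|\Delta\|\Big(\sum_i\|\hat R_i\Psi_t\|^2\Big)^{1/2}.$$

The sums run over nonzero eigenvalues, and the last step is Cauchy–Schwarz. The last factor is at most $\sqrt{2N+n}+\|Y_0+t\Delta\|$. Integrate over $t\in[0,1]$, let $\delta\to0$, and optimize the coupling. ∎

Call $X$ *$K$-subgaussian* if $\mathbb E e^{w\cdot(X-\mathbb EX)}\le e^{K|w|^2/2}$ for all $w$. By the Gibbs variational principle, this is equivalent to

$$|\mathbb E_{\pi'}X-\mathbb E_\pi X|^2\le2K\,D(\pi'\|\pi)\quad\text{for all laws }\pi',\tag{A1}$$

where $\pi$ is the law of $X$. For centered $X$, it follows that

$$\|\mathbb E[X|Q]\|^2\le2K\,I(X;Q)\quad\text{for every }Q.\tag{A2}$$

The second lemma is in the spirit of the low-information decompositions of Refs. [18].

**Lemma 6.** *For every finitely supported random vector $X$ and every $K>0$, there is a finite-valued $Q$ such that $X$ is $K$-subgaussian given each value of $Q$, and $2K\,I(X;Q)\le\|\mathbb E[X|Q]\|^2$.*

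*Proof.* Maximize $\|\mathbb E[X|Q]\|^2-2K\,I(X;Q)$. This is the average of a continuous function of the posterior law, so by Carathéodory's theorem a finite $Q$ attains the maximum. Comparison with a constant $Q$ shows that the maximum is nonnegative.

Let $\pi$ be one of the posteriors and let $\pi'\ll\pi$. Split $\pi=\delta\pi'+(1-\delta)\pi''$. The conditional gain in the objective is at least

$$\delta\,|\mathbb E_{\pi'}X-\mathbb E_\pi X|^2-2K\delta\,D(\pi'\|\pi)-O(\delta^2).$$

This cannot be positive, which gives (A1). ∎

The third lemma controls the response of a subgaussian vector to a weak observation. Let $X\in\mathbb R^d$ be centered, finitely supported and $K$-subgaussian. Let $Z$ be an independent standard Gaussian, and put

$$W_u=\sqrt u\,X+Z,\qquad e(u)=\|\mathbb E[X|W_u]\|^2,\qquad V_u={\rm Cov}(X|W_u).$$

We use the identities [19]

$$\frac{d}{du}I(X;W_u)=\tfrac12\big(\|X\|^2-e(u)\big),\qquad e'(u)=\mathbb E\,{\rm Tr}V_u^2.$$

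Since $e(u)\le\|X\|^2\le Kd$, the first identity and (A2) give

$$I(X;W_u)\le\tfrac12Kud,\qquad e(u)\le K^2ud,\qquad D(W_u\|Z)=\tfrac12\int_0^ue\le\tfrac14K^2u^2d.\tag{A3}$$

The law of $xX+Z$ is transported by the velocity field $\mathbb E[X|xX+Z]$. The Benamou–Brenier bound [20] therefore gives

$$\mathcal W(W_u,Z)\le\int_0^{\sqrt u}\sqrt{e(x^2)}\,dx.\tag{A4}$$

**Lemma 7.** *For $K>0$ and $\theta\in(0,1)$ there are $\lambda\ge4K$ and $u_0>0$, independent of $d$ and $X$, such that for $0<u\le u_0$,*

$$2e(u)\le u\Big[\mathbb E\,{\rm Tr}\min(V_u,\lambda)^2+\theta d+(1+\theta)e'(u)\Big].\tag{A5}$$

*Proof.* We drop the subscript $u$. Let $W'$ be a second observation of $X$ with independent noise, and let $V'$ be its posterior covariance. The function $f(W)=\mathbb E[X|W]$ has Jacobian $\sqrt u\,V$. Draw $\tilde X$ from the posterior given $W$, independently of everything else. Then $\tilde X$ has the law of $X$. By (A3),

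$$I(\tilde X;W')\le I(W;W')=2I(X;W_u)-I(X;W_{2u})\le K^2u^2d.\tag{A6}$$

*Hermite expansion.* For fixed $X$, expand $f(\sqrt uX+Z)$ in Hermite polynomials of $Z$. Let $e_i$ be the squared norm of the part of degree $i$, averaged over $X$. Then

$$e=\sum_ie_i,\qquad ue'=\sum_ii\,e_i,\qquad e_1=u\,\mathbb E\,{\rm Tr}VV'.$$

Comparing coefficients gives

$$2e\le2e_0+u\,\mathbb E\,{\rm Tr}VV'+ue'.\tag{A7}$$

By (A2), (A3) and (A6),

$$e_0=\mathbb E\,f(W)\cdot f(W')=\mathbb E\,\tilde X\cdot f(W')\le\sqrt{2K\,I(\tilde X;W')\,e}\le\sqrt2\,K^{5/2}u^{3/2}d.\tag{A8}$$

*Few eigenvalues are large.* For a fixed projection $\Pi$ and a standard Gaussian $Z_1$,

$$\mathbb E\,e^{|\Pi X|^2/(4K)}=\mathbb E\,e^{Z_1\cdot\Pi X/\sqrt{2K}}\le\mathbb E\,e^{|\Pi Z_1|^2/4}=2^{{\rm Tr}\Pi/2}.$$

Let $D_w$ be the relative entropy of the posterior at $W=w$ with respect to the prior. The variational principle gives ${\rm Tr}\,\Pi V\le4KD_w+2K\,{\rm Tr}\Pi$.

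Take $\lambda\ge4K$, and let $\Pi$ project onto the eigenvalues of $V$ above $\lambda$. Then ${\rm Tr}\Pi\le8KD_w/\lambda$. By (A3),

$$\mathbb E\,{\rm Tr}\Pi\le4K^2ud/\lambda.\tag{A9}$$

*They contribute little.* Let $A'=(V'-\lambda)_+$, with support projection $\Pi'$. Take a fresh standard Gaussian $Z_2$, and put $Q=(W',\Pi'(Z+Z_2))$. Since $Z$ is independent of $W'$, (A6) and (A9) give

$$I(\tilde X;Q)\le I(\tilde X;W')+I\big(Z;\Pi'(Z+Z_2)\big|W'\big)\le K^2u^2d+\tfrac{\ln2}{2}\,\mathbb E\,{\rm Tr}\Pi'\le K^2ud\,(u+2/\lambda).$$

Gaussian integration by parts, followed by (A2), yields

$$\sqrt u\,\mathbb E\,{\rm Tr}VA'=\mathbb E\,f(W)\cdot A'Z=\mathbb E\,\tilde X\cdot A'(Z+Z_2)\le\sqrt{2K\,I(\tilde X;Q)}\,\sqrt{2e'}.$$

Consequently,

$$2\,\mathbb E\,{\rm Tr}VA'\le\theta e'+4K^3d\,(u+2/\lambda)/\theta.$$

By symmetry and Cauchy–Schwarz,

$$\mathbb E\,{\rm Tr}VV'\le\mathbb E\,{\rm Tr}\min(V,\lambda)^2+2\,\mathbb E\,{\rm Tr}VA'.$$

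Insert these two bounds and (A8) into (A7), and take $\lambda$ large and $u_0$ small. ∎

## Appendix B: Proof of Theorem 4

### 1. Inner bound

Winter's theorem [4] states that a classical–quantum MAC with independent inputs $X_j$ achieves every rate vector with $R[J]\le I(X[J];B|X[J^c])$ for all $J$. It extends to Gaussian ensembles under photon budgets by discretizing the inputs and truncating the output, as in Ref. [8]. These bounds form a polymatroid. Hence some achievable vector attains them on every set of the chain $J_m\subset\dots\subset J_0$.

Take a split solution on $\mathbb R^n\oplus\mathbb R^n$. Rounding each ${\rm tr}P_j$ up to a multiple of $1/L$ gives an admissible $p$. On a block of $n$ uses, choose the following inputs.

- Signal $j$ sends a coherent state with mean $\sqrt L\,X_j$, where $X_j$ is centered Gaussian with covariance $P_j$.
- Mask $\ell$ sends coherent states with an isotropic Gaussian amplitude $M_\ell$, using $L^2$ photons per use.
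- Helper $j$ squeezes the ${\rm Tr}P_j$ modes occupied by signal $j$ and leaves the others in vacuum. Each squeezed mode has variance $\nu/(4v)$ in the signal quadrature and $v/\nu$ in the conjugate one.

The helper's state exists because the solution is split. Each squeezed mode holds at most $v/(2\nu)$ photons, so all budgets are met.

The bound for $J_\ell$ on this block is

$$I(X;B^n|M_{\le\ell})+I(M_{>\ell};B^n|X,M_{\le\ell}).$$

The second term equals $n(m-\ell)c_{\rm M}$. For $\ell\ge1$, the vector $\sum_j\sqrt{\alpha_{\ell j}}X_j$ is standard Gaussian, so test $\ell$ alone contributes $nc_\ell$ to the first term.

For $\ell=0$, use the probes. They contain $\sum_j{\rm Tr}P_j=2nT$ independent modes with variances $a$ and $b$, and the signal raises $a$ by $\nu t_0$. They therefore contribute $nc_0$. This proves (5). ∎

### 2. Outer bound

Assume that there is no $\epsilon$-solution. We use two small auxiliary numbers $\theta$ and $\zeta$. Constants in $O(\cdot)$ depend only on the projection system. Let $\bar c_\ell=\lim_{L\to\infty}c_\ell$.

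The integer $L$ is chosen last. In particular, we may assume that $1/L\le\zeta\le\theta$, and that every admissible $p$ satisfies

$$\sum_j\alpha_{\ell j}(p_j+1/L)\le1+\zeta\quad\text{for all }\ell.\tag{B1}$$

Suppose that $\mathcal C_{\rm E}(\mathcal N_p)$ passes. Take an input in (2) that attains (5) up to $\zeta/3$, and put $d=2n$. We will reach a contradiction for the setting chosen in Step 4, which does not depend on $p$, $n$ or the input.

**Step 1: The signals are effectively classical.** Let $H_c$ consist of the columns of $H$ that belong to signals and masks. Then $N_{\rm B}I-H_cH_c^{\mathsf T}\ge\nu I$. Heterodyning a mode and preparing the corresponding coherent state adds one photon of noise. By (1), the channel can therefore be implemented as follows: heterodyne the signals and masks, displace the ports accordingly, add noise $\nu$ to each port, and add some further Gaussian noise. By data processing, we may omit the last step.

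Let $X_j,M_\ell\in\mathbb R^d$ be the heterodyne outcomes divided by $\sqrt L$. They are independent, and

$$\|X_j\|^2\le d\,(p_j+1/L),\qquad\|M_\ell\|^2\le d\,(L+1/L).$$

Purify the attenuated state $G_j$ of helper $j$ by $n$ modes $G_j'$ of the same energy, and give $G'_j$ to the receiver. With independent standard Gaussians $Z$, the ports now have the following form.

- Probe $j$ is $G_j$ displaced by $\sqrt\nu\,(\sqrt{t_0}X_j+Z)$.
- Test $\ell$ is vacuum displaced by $M_\ell+\sqrt{t_\ell}\,U_\ell+\sqrt\nu Z$, where $U_\ell=\sum_j\sqrt{\alpha_{\ell j}}X_j$.

Let $Y_\ell$ denote test $\ell$ without the displacement $M_\ell$. On the output state, define

$$nI_0=\sum_jI(X_j;G_jG'_j),\qquad nI_\ell=I(X;Y_\ell).$$

The reference of a signal or mask can be prepared from its heterodyne outcome. Replacing these references by the outcomes can only increase (2). For $J=J_\ell$, the receiver then knows the masks $1,\dots,\ell$ and can undo them. Given all outcomes, the ports are in a product state, so the information is at most the sum over ports.

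We may center all outcomes without changing any of these quantities. A masked test then holds at most $L+4$ photons per mode. It contributes at most $g(L+4)-g(\nu)=c_{\rm M}+o(1)$ per use as $L\to\infty$.

Finally, replace each $X_j$ by its conditional expectation on a fine finite partition. This changes the $I_\ell$ arbitrarily little. Thus, for large $L$, we have centered, finitely supported $X_j$ with

$$I_0+\dots+I_\ell\ge\bar c_\ell-\zeta\qquad(0\le\ell\le m).\tag{B2}$$

By (B1), $nI_0\le\frac{t_0}2\sum_j\|X_j\|^2\le2nTt_0$. For $\ell\ge1$, the maximum-entropy bound and $t_\ell\,g'(\nu+t_\ell)\le1$ give $I_\ell\le\bar c_\ell+\zeta$. Hence, for $\ell\ge1$,

$$I_\ell\ge\bar c_\ell+\zeta-\delta_\ell,\qquad\delta_\ell:=2Tt_0+\sum_{1\le i<\ell}\bar c_i+(m+1)\zeta.\tag{B3}$$

**Step 2: The tests constrain conditional covariances.** Let $Q=(Q_1,\dots,Q_k)$, where each $Q_j$ is generated from $X_j$ alone. Then

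$$\Sigma_\ell:={\rm Cov}(U_\ell|Q)=\sum_j\alpha_{\ell j}\,{\rm Cov}(X_j|Q_j).$$

Let $\rho_Q$ be the conditional state of $Y_\ell$, and let $\rho_{\rm th}$ be the $n$-mode thermal state with $\nu+t_\ell$ photons per mode. By (B1),

$$-\mathbb E\,{\rm Tr}\,\rho_Q\ln\rho_{\rm th}\le n\big(g(\nu+t_\ell)+\zeta\big).$$

Also $\mathbb E\,S(\rho_Q)\ge ng(\nu)+nI_\ell-I(X;Q)$. With (B3), these give

$$\mathbb E\,D(\rho_Q\|\rho_{\rm th})\le n\delta_\ell+I(X;Q).$$

Now heterodyne both states. Among laws with a given mean and covariance, the Gaussian has the least relative entropy with respect to a fixed Gaussian. Put $\kappa_\ell=t_\ell/(1+\nu+t_\ell)$ and $h(x)=x-\ln(1+x)$. We obtain

$$\kappa_\ell\|\mathbb E[U_\ell|Q]\|^2+\mathbb E\,{\rm Tr}\,h\big(\kappa_\ell(\Sigma_\ell-I)\big)\le d\,\delta_\ell+2I(X;Q).\tag{B4}$$

The function $h$ is convex and vanishes only at $0$. Hence there is $\omega(\kappa,\theta)>0$, independent of the dimension, such that

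$$\mathbb E\,{\rm tr}\,h\big(\kappa(\Sigma-I)\big)\le\omega(\kappa,\theta)\quad\Longrightarrow\quad\mathbb E\|\Sigma-I\|_1\le\theta.$$

**Step 3: Conditioning makes the signals subgaussian.** Put $K=2T/\kappa_1$, and take each $Q_j$ from Lemma 6. Then

$$\mathcal E:=\sum_j\|\mathbb E[X_j|Q_j]\|^2\ge2K\,I(X;Q).$$

The $X_j$ are independent and centered, so $\|\mathbb E[U_1|Q]\|^2=\mathcal E/T$. For $\ell=1$, (B4) gives $2\mathcal E/K\le d\delta_1+\mathcal E/K$. Therefore

$$\mathcal E\le Kd\,\delta_1,\qquad2I(X;Q)\le d\,\delta_1.\tag{B5}$$

For $u>0$, let $V_j={\rm Cov}(X_j\,|\,Q_j,\sqrt uX_j+Z_j)$, with fresh standard Gaussians $Z_j$. From now on, $\Sigma_\ell=\sum_j\alpha_{\ell j}V_j$. Apply (B4) to this enlarged conditioning. By (A3) and (B5),

$$\mathbb E\,{\rm tr}\,h\big(\kappa_\ell(\Sigma_\ell-I)\big)\le\delta_\ell+\delta_1+kKu.\tag{B6}$$

**Step 4: Choice of the setting.** Write $\sqrt v=1/(2\sinh x)$. From (4) and $g'(y)=\ln(1+1/y)$,

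$$\lim_{\nu\to0}\ \lim_{t_0\to0}\ \frac{\bar c_0}{t_0}=T\sqrt v\;\frac{2x}{\cosh x}.$$

The last fraction equals $c_*$ at $v\approx0.11$. Given $\theta$, choose the parameters in the following order.

1. Choose $v$ near this value and $\nu\le4v$ with $3\sqrt\nu\le\theta$, so that for all small $t_0$,
$$\bar c_0\ge(1-\theta)\,c_*\sqrt v\,T\,t_0.\tag{B7}$$
2. Put $t_m=1$. Choose $t_{m-1},\dots,t_1$ in turn so that $\sum_{1\le i<\ell}\bar c_i\le\omega(\kappa_\ell,\theta)/2$ for all $\ell$. This fixes $K$.
3. Take $\lambda$ and $u_0$ from Lemma 7. Decrease $u_0$ so that, for $u\le u_0$ and all small $t_0,\zeta$, the right side of (B6) is at most $\omega(\kappa_\ell,\theta)$ for every $\ell$, and at most $\omega(\kappa_1,\theta/\lambda)$ for $\ell=1$. The latter is possible because $\delta_1=2Tt_0+(m+1)\zeta$.
4. Take $t_0\le\min(u_0,1/K)$ sufficiently small in terms of the preceding choices. Then take $\zeta\le\theta t_0$, and finally take $L$ large.

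For all $u\le u_0$ we now have

$$\mathbb E\|\Sigma_\ell-I\|_1\le\theta\ \text{ for all }\ell,\qquad\mathbb E\|\Sigma_1-I\|_1\le\theta/\lambda.\tag{B8}$$

**Step 5: The covariances are far from projections.** Fix $u\le u_0$. We have $\mathbb E\,{\rm tr}V_j\le p_j+1/L$, while (B8) gives $\sum_j\mathbb E\,{\rm tr}V_j\ge T(1-\theta)$. With (B1), it follows that $\mathbb E\,{\rm tr}V_j=p_j+O(\theta)$ for each $j$, and that the sum of these traces is $T+O(\theta)$.

Put $\varphi(x)=\min(x,1)^2$ and

$$\mathcal D=\sum_j\mathbb E\,{\rm tr}\big(V_j-\varphi(V_j)\big).$$

Every $x\ge0$ is within $2(x-\varphi(x))$ of $\{0,1\}$. Round the spectrum of each $V_j$ to $\{0,1\}$, and take the direct sum of many independent samples of the rounded tuple. By (B8) and the law of large numbers, this gives an $O(\mathcal D+\theta)$-solution.

There is no $\epsilon$-solution. Hence $\mathcal D\ge\epsilon'$ for small $\theta$, where $\epsilon'\in(0,1)$ depends only on the system and on $\epsilon$.

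We still need to control eigenvalues above $1$. For $x\ge0$,

$$\min(x,\lambda)^2\le\varphi(x)+2T(x-1)_++2\lambda(x-T)_+.$$

Each column of $\alpha$ contains a $1$, so $V_j\le\Sigma_\ell$ for some $\ell$. Also $V_j\le T\Sigma_1$. Thus (B8) gives $\mathbb E\,{\rm tr}(V_j-1)_+\le\theta$ and $\mathbb E\,{\rm tr}(V_j-T)_+\le T\theta/\lambda$. Therefore

$$\sum_j\mathbb E\,{\rm tr}\min(V_j,\lambda)^2\le T-\epsilon'+O(\theta)\qquad(u\le u_0).\tag{B9}$$

**Step 6: The probes fall short.** Let $e_j(u)$ be the function $e$ of Appendix A for the centered conditional law of $X_j$, averaged over $Q_j$. Put $e=\sum_je_j$. By (A5) and (B9), there is a constant $\beta=d\,(T-\epsilon'+O(\theta))\ge0$ such that

$$2e\le u\big[(1-\theta)\beta+(1+\theta)e'\big]\qquad(0<u\le u_0).$$

Equivalently, $(e(u)-\beta u)\,u^{-2/(1+\theta)}$ is nondecreasing on this interval. Since $e(u_0)\le kKd$,

$$e(u)\le\beta u+kKd\,(u/u_0)^{2/(1+\theta)}.$$

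The exponent exceeds $1$. For small $t_0$, it follows that

$$e(u)\le ud\,\big(T-\epsilon'+O(\theta)\big)\qquad(u\le t_0).\tag{B10}$$

Given $Q_j$, the information carried by probe $j$ is $S(\rho[\sqrt\nu\,W_{t_0}])-S(\rho[\sqrt\nu Z])$, where $W_{t_0}$ is formed from the centered conditional law. Apply Lemma 5 with $N=np_jv/\nu$. Since $\|W_{t_0}\|^2\le2d$ and $3\sqrt\nu\le\theta$, (A4) and Jensen's inequality give

$$I(X_j;G_jG'_j|Q_j)\le c_*\sqrt d\,\big(\sqrt{p_jv}+\theta\big)\int_0^{\sqrt{t_0}}\sqrt{e_j(x^2)}\,dx.$$

Sum over $j$, and use Cauchy–Schwarz, (B1) and (B10). This yields

$$\sum_jI(X_j;G_jG'_j|Q_j)\le nt_0\Big(c_*\sqrt{vT(T-\epsilon')}+O(\sqrt\theta)\Big).$$

It remains to remove the conditioning. By data processing, (A3) and (B5),

$$\sum_jI(Q_j;G_jG'_j)\le\sum_jI\big(Q_j;\sqrt{t_0}X_j+Z\big)\le\tfrac12t_0\,\mathcal E+\tfrac14kK^2t_0^2d\le nt_0\theta$$

for small $t_0$. Altogether,

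$$I_0/t_0\le c_*\sqrt{vT(T-\epsilon')}+O(\sqrt\theta).$$

On the other hand, (B2) and (B7) give $I_0/t_0\ge c_*\sqrt v\,T-O(\theta)$. For sufficiently small $\theta$, these bounds contradict each other. ∎

## Appendix C: Proof of Theorem 3

### 1. From a machine to a graph

We use MIP\*=RE [14] in the form recorded in Ref. [13], Theorem 5. From a Turing machine, one can compute a finite two-player game with the following properties.

- If the machine halts, there is a perfect finite-dimensional projective strategy whose state satisfies $(P\otimes I)\psi=(I\otimes P)\psi$ for every projection $P$ of either player.
- Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.

Form a graph whose vertices are the triples (player, question, answer). Join different answers of one player to the same question. Also join losing answers on every question pair of positive probability. Let $q$ be the number of pairs (player, question). A *packing* is a family of projections $\Pi_a$, indexed by the vertices, with $\Pi_a\Pi_b=0$ on all edges and $\sum_a{\rm tr}\,\Pi_a=q$.

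If the machine halts, the support of the reduced state is invariant under all the projections. For a losing pair $P,P'$, we have $(PP'\otimes I)\psi=(P\otimes P')\psi=0$. Restricting to this support, viewed as a real space, gives a packing by real matrices.

If the machine does not halt, no tracial ultraproduct of matrix algebras contains a packing. Indeed, the trace condition forces the projections of each question to sum to $1$. Such families lift to projective measurements on the matrix algebras. Used on maximally entangled states, with one player transposing, the lifts would win with probability tending to $1$.

### 2. Relations that can be made linear

Our variables are involutions, that is, self-adjoint unitaries. A projection $P$ is represented by $2P-1$. With auxiliary variables, each of the following relations can be imposed by rational linear equations.

(a) *$A$ and $B$ commute, and $C=AB$.* Introduce four projections $E_{ab}$, $a,b=\pm1$, with sum $1$. Require $A=\sum aE_{ab}$, $B=\sum bE_{ab}$ and $C=\sum abE_{ab}$.

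(b) *$A$ and $B$ anticommute.* Require $(3A+4B)/5$ to be an involution.

(c) *$CAC=B$.* We double the space, as in Slofstra's treatment of conjugacy relations [21]. Introduce anticommuting involutions $\gamma_1,\gamma_2$ that commute with $A,B,C$, and put $\pi_\pm=(1\pm\gamma_1)/2$. By (a), the involutions $\pi_+A-\pi_-B$ and $\gamma_2C$ are available. Their anticommutator is

$$\pi_+\gamma_2(AC-CB)+\pi_-\gamma_2(CA-BC).$$

It vanishes exactly when $AC=CB$, and we impose this by (b).

Every solution of the linear equations, in any C\*-algebra, satisfies the original relations. Conversely, a real matrix solution of the original relations extends to a solution of the linear equations after tensoring with $\mathbb R^2$.

### 3. Storing a sequence in one coefficient

For a periodic sequence of signs $w_0,w_1,\dots$, put

$$x_t=2\sum_{i\ge0}w_{t+i}\,3^{-i-1}.$$

These numbers are rational. They satisfy $x_{t+1}=3x_t-2w_t$ and $1/3\le w_tx_t\le1$.

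Let $U$ be a product of involutions, $E$ a projection and $\sigma$ an involution. The *register* $(U,E,w)$ consists of involutions $A,A',D$ subject to the following relations, where $Y=(A+A')/2$:

- $A$ and $A'$ commute with $D$ and $E$;
- $\sigma$ commutes with $Y$, $D$, $E$ and the factors of $U$;
- $U^\dagger YU=3Y-2\sigma D$ and $YE=x_0\,\sigma E$.

All of them can be imposed by (a) and (c).

The operator $X=\sigma Y$ is a self-adjoint contraction that commutes with $D$, and $U^\dagger XU=3X-2D$. Put $E(t)=U^tEU^{-t}$. We claim that

$$XE(t)=x_tE(t),\qquad DE(t)=w_tE(t)\qquad(t\ge0).\tag{C1}$$

The first identity holds for $t=0$. Assume it for $t$, and let $O=(1-w_tD)E(t)$. Then $U^\dagger XU\,O=(3x_t+2w_t)\,O$. The scalar has modulus at least $3$, so $O=0$. This is the second identity for $t$. Substituting both identities into $U^\dagger XU=3X-2D$ gives the first identity for $t+1$.

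Suppose in addition that $w$ has least period $N$ and that ${\rm tr}E=1/N$. Then $x_0,\dots,x_{N-1}$ are distinct. Hence $E(0),\dots,E(N-1)$ are orthogonal and sum to $1$. They are the spectral projections of $X$, and $E(t+N)=E(t)$.

### 4. A list of relations of fixed length

Number the vertices $0,\dots,N_1-1$, and put $N_2=N_1+1$. For $i=1,2$, introduce projections $E_i,F_i$ and a product $U_i$ of two involutions. Require $E_1$ and the factors of $U_1$ to commute with $E_2$ and the factors of $U_2$. Put $U=U_1U_2$ and $E=E_1E_2$.

Add four registers with a common $\sigma$:

- $(U_i,E_i,w^i)$ for $i=1,2$, where $w^i_t=1$ exactly when $N_i$ divides $t$;
- $(U,E,w^3)$, where $w^3_t=1$ exactly when $(t\bmod N_1,\ t\bmod N_2)$ is an edge;
- $(U,E,w^4)$, where $w^4_t=1$ exactly when the two residues are equal.

Require $F_1$ and $F_2$ to commute with $\sigma,Y_1,Y_2,D_3,D_4$. Require $F_1$ to commute with the factors of $U_2$, and $F_2$ with those of $U_1$. Finally, impose

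$$F_1(1+D_3)F_2=0,\qquad(F_1-F_2)(1+D_4)=0,\tag{C2}$$

$${\rm tr}E_i=1/N_i,\qquad{\rm tr}F_1=q/N_1.\tag{C3}$$

The first relation in (C2) says that $F_1(1+D_3)/2+F_2$ is a projection, so it too can be made linear. The numbers of variables and relations do not depend on the machine. Only four coefficients $x_0$ and three traces do.

*A packing gives a solution.* Tensor the space of a real packing with $\mathbb R^{N_1}\otimes\mathbb R^{N_2}\otimes\mathbb R^2$. Let $U_i$ be the cyclic shift of $\mathbb R^{N_i}$, which is a product of two symmetric permutation matrices. Let $E_i$ project onto the basis vector $0$. Put $F_i=\sum_aE_i(a)\Pi_a$, with $\Pi_{N_1}=0$.

In each register, define $X$ and $D$ by (C1). Using the Pauli matrices of $\mathbb R^2$, put $\sigma=\sigma_z$ and $A,A'=X\sigma_z\pm\sqrt{1-X^2}\,\sigma_x$. All the relations then hold.

*A solution gives a packing.* Take a solution in a tracial matrix ultraproduct. By the first two registers, the $N_1N_2$ projections $E_1(a)E_2(b)$ sum to $1$ and commute with $F_1$ and $F_2$. By the Chinese remainder theorem, they are the projections $U^tEU^{-t}$. In particular, ${\rm tr}E=1/(N_1N_2)$.

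Define the projections

$$\Pi_a=U_1^{-a}F_1U_1^a\,E,\qquad\Pi'_b=U_2^{-b}F_2U_2^b\,E.$$

Multiply (C2) by $E_1(a)E_2(b)$, use (C1), and conjugate by $U_1^aU_2^b$. This gives $\Pi_a\Pi'_b=0$ on every edge, and $\Pi_a=\Pi'_a$ for every vertex. Moreover,

$$q/N_1={\rm tr}F_1=N_2\sum_a{\rm tr}\,\Pi_a,$$

so $\sum_a{\rm tr}\,\Pi_a=q\,{\rm tr}E$. Thus the $\Pi_a$ form a packing in the corner cut out by $E$. This corner is again a tracial matrix ultraproduct.

### 5. The projection system

Make all relations linear, and let $T$ be the resulting number of involutions. Replace each involution $A$ by four projections $P_{A,\pm,1},P_{A,\pm,2}$ with sum $1$. Here $P_{A,\pm,1}+P_{A,\pm,2}$ stands for $(1\pm A)/2$. Divide each trace in (C3) equally between the two corresponding projections.

Take as the first equation that the sum of all projections is $T$. In every other linear equation, rewrite a term $cA$ as

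$$|c|\,\big(2P_{A,\pm,1}+2P_{A,\pm,2}-1\big),$$

with the sign of $c$. If necessary, add a multiple of the first equation to make the right side positive. Then divide each equation by its right side. The result is a projection system of fixed size.

If the machine halts, the real solution above gives a split solution: take $\frac12(1\pm A)\oplus0$ and $0\oplus\frac12(1\pm A)$.

Conversely, suppose that $\epsilon$-solutions exist for all $\epsilon>0$. Their tracial ultraproduct is an exact solution. The four projections belonging to an involution are orthogonal, so they define that involution. We obtain a solution of the relations above, and hence a packing. The machine therefore halts. ∎

## Appendix D: Proof of Corollary 2

We show that $C_{\rm E}^{(n)}(\mathcal N,\mu)$ is computable from $n$, $\mathcal N$ and $\mu$.

Purifying the input can only increase (2). We may therefore take each $A'_j$ to be $n$ modes with the same photon-number distribution as $A_j^n$. For a fixed input, the maximum of $\mu\cdot R$ is the value of a linear program whose constraints are entropies of finitely many modes.

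In a time-sharing scheme, the blocks in which some sender exceeds $E$ photons per use occupy a fraction $f\le\sum_jN_{{\rm S},j}/E$. They contribute at most $2f\sum_j\mu_j\,g(N_{{\rm S},j}/f)$, which tends to zero effectively as $E\to\infty$.

In the other blocks the energy is bounded. A cutoff on the total photon number changes the states by a computably small amount in trace norm and does not increase the energy. By the explicit continuity bounds of Ref. [16], it also changes the entropies by a computably small amount. By Carathéodory's theorem, $s+2$ time-sharing components suffice. What remains is the maximization of a computable function over an explicit compact set of finite dimension.

We always have $C_{\rm E}^{(n)}\le C_{\rm E}$. If $C_{\rm E}^{(n(\mathcal N))}\ge C_{\rm G}$ held for all rational $\mathcal N$ and $\mu$, computing this quantity would perform the task excluded by Theorem 1. ∎
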